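# A trichotomy for the communication complexity of quantum divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following task.

> $\mathcal T$: Alice is given the description of a $d$-dimensional quantum state $\rho$, and Bob is given that of a state $\sigma$. They must estimate a divergence $\mathsf D(\rho,\sigma)$ to additive error $\varepsilon$.

We classify this task for every real-valued $\mathsf D$ that obeys data processing and is uniformly continuous in trace norm, independently of the dimension. For small fixed $\varepsilon$, exactly one of the following holds as $d\to\infty$.

1. $\mathsf D$ equals its value on the Nussbaum–Szkoła distributions of the two states. Then $O(1)$ classical bits suffice.
2. The first case fails, but on states with eigenvalues $O(1/d)$ the divergence is a continuous function of their joint moments. Then the quantum cost is $\Theta(\log d)$ and the classical cost is $\Omega(\sqrt d)$.
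3. $\mathsf D$ is not such a function of the moments. Then the quantum cost is $\omega(\log d)$.

All three cases occur. The lower bounds allow any number of rounds, and the quantum ones allow any amount of entanglement. The trace distance, the fidelity and the quantum Jensen–Shannon divergence fall in the second case, so each can be estimated with an exponential quantum advantage, with no promise on the states.

## 1 Introduction

Two parties who each know a probability distribution, and who share random coins, can learn how far apart their distributions are by exchanging a constant number of bits. Correlated sampling is one way to do this. Anshu, Jain, Mukhopadhyay, Shayeghi and Yao [AJM+16] extended correlated sampling, and the compression protocol of Braverman and Rao [BR11], to parties who know density matrices $\rho$ and $\sigma$. Their bounds do not depend on the dimension. Their compression protocol assumes that a divergence between the two states is already known.

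It is natural to ask how far this extension can go. What can two parties learn about a pair of noncommuting states at a cost independent of the dimension? What more can they learn by exchanging a few $d$-dimensional quantum systems? We answer both questions for the following task. Precise definitions are in Section 2.

> $\mathcal T$: Alice knows $\rho=\sum_i a_i|a_i\rangle\langle a_i|$ and Bob knows $\sigma=\sum_j b_j|b_j\rangle\langle b_j|$, two arbitrary states on $\mathbb C^d$. With probability at least $2/3$, Bob must output $\mathsf D(\rho,\sigma)$ to within $\varepsilon$.

Throughout, a *divergence* is a real-valued function of two states that does not increase under channels and is uniformly continuous in trace norm, independently of the dimension. We write $\mathsf{CC}_\varepsilon$ for the public-coin classical cost of $\mathcal T$, and $\mathsf{QC}_\varepsilon$ for its entanglement-assisted quantum cost.

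The analysis of both protocols in [AJM+16] passes through classical distributions of the form
$$R_{ij}=a_i|\langle a_i|b_j\rangle|^2,\qquad R'_{ij}=b_j|\langle a_i|b_j\rangle|^2 .$$
These are the Nussbaum–Szkoła distributions [NS09], and we write $\mathrm{NS}(\rho,\sigma)=(R,R')$. We show that they are all that a dimension-free protocol can use to estimate a divergence.

Logarithmic cost is governed by a second condition. Call a pair of states on $\mathbb C^d$ *$K$-flat* if $\rho,\sigma\le (K/d)I$. Its *moments* are the numbers $\frac1d\operatorname{Tr}w(d\rho,d\sigma)$, where $w$ is a word in two letters. Call $\mathsf D$ *moment-determined* if, for each $K$, it is a uniformly continuous function of the moments on $K$-flat pairs (Definition 2.2).

**Theorem 1.1.** *For every divergence $\mathsf D$, exactly one of the following holds. The asymptotics are for $d\to\infty$ with $\mathsf D$ and $\varepsilon$ fixed.*

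- **(I)** *$\mathsf D=\mathsf D\circ\mathrm{NS}$. Then $\mathsf{CC}_\varepsilon=O(1)$ for every $\varepsilon>0$, even with simultaneous messages.*
- **(II)** *$\mathsf D\ne\mathsf D\circ\mathrm{NS}$ and $\mathsf D$ is moment-determined. Then $\mathsf{QC}_\varepsilon=\Theta(\log d)$ and $\mathsf{CC}_\varepsilon=\Omega(\sqrt d)$ for every sufficiently small $\varepsilon>0$.*
- **(III)** *$\mathsf D$ is not moment-determined. Then $\mathsf{QC}_\varepsilon=\omega(\log d)$ and $\mathsf{CC}_\varepsilon\ge d^{1-o(1)}$ for every sufficiently small $\varepsilon>0$.*

*Each class is nonempty.*

In particular, if $o(\log d)$ qubits or $o(\sqrt d)$ bits suffice for every fixed error, then constantly many bits suffice. The conditions are easy to check for the usual divergences. For example, among the $\alpha$-$z$ Rényi quantities with $0<\alpha<1$ that obey data processing, the Petz family $z=1$ is in class I and all the others are in class II. The relative entropy is unbounded and is not covered by our definition.

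The boundary of class I comes from a statement that does not mention divergences. Two pairs of states are *equivalent* if each is the image of the other under a channel. A pair is *$\delta$-near* $x$ if it is within distance $\delta$ of a pair equivalent to $x$.

**Theorem 1.2.** *Fix a pair of states $x$ and $\delta\in(0,1]$. Distinguishing the $d$-dimensional pairs that are $\delta$-near $x$ from those that are $\delta$-near $\mathrm{NS}(x)$ takes $\Omega(\sqrt d)$ classical bits, or $\frac12\log d-O(1)$ qubits with entanglement. The implied constants depend on $x$ and $\delta$.*

### Our techniques

The protocols of [AJM+16] use an auxiliary register to flatten the spectrum of each state. We use a version of this device with overlapping spectral windows. Each party flattens their own state, in their own eigenbasis. We show that this changes every divergence only slightly, even though the two eigenbases differ. The moments of the flattened pair can then be estimated by passing a $d$-dimensional system back and forth a constant number of times.

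For the lower bounds, the input is a randomly rotated direct sum of many small blocks. We replace the blocks one at a time, as in Lindeberg's proof of the central limit theorem. This requires the acceptance probability to behave like a low-degree polynomial in a single block, with error much smaller than $1/d$.

That can fail in general: an equality test may detect a change in one block. We therefore add a small fraction of background blocks, which hide the block being replaced. When this block moves along a circle in the unitary group, the problem becomes that of detecting one eigenvalue of an otherwise random unitary, and only spherical harmonics contribute. An algebraic argument then shows that finitely many circles account for any replacement that preserves low-degree moments.

### Related work

Guha and Indyk asked which distances can be estimated from short sketches. Guha, Indyk and McGregor [GIM08] studied this for classical divergences that are sums over coordinates. Andoni, Krauthgamer and Razenshteyn [AKR15] characterized the norms that admit constant-factor approximation at constant cost. They deduced a classical lower bound of $\Omega(\sqrt d/\log d)$ for such approximation of the trace norm. Streaming and linear sketching bounds for Schatten norms appear in [LW16, Yan26]. Our classification concerns additive error, noncommutative divergences, and quantum as well as classical protocols. The features used in Section 3.1 are matrix versions of known feature maps for classical divergences; see [AKM+15].

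The closest lower bound is due to Arunachalam, Girish and Lifshitz [AGL23]. They proved that estimating the normalized trace of a product of four unitaries, held alternately by the two parties, takes $\Omega(\sqrt d)$ bits, although $O(\log d)$ qubits suffice. Our treatment of classical rectangles follows their method, which rests on the hypercontractive inequality of Ellis, Kindler, Lifshitz and Minzer [EKLM24]. Claim 4.2 is a $U(N)$ version of a special case of that inequality. We prove it using their idea of coupling the group to Gaussian space. Approximating symmetrized quantum protocols by polynomials goes back to Razborov [Raz03].

Trace estimation by the Hadamard test is standard [KL98], and Montanaro and Shao [MS24] used distributed block encodings for linear algebra, at costs depending on condition numbers. Dinur, Steurer and Vidick [DSV14] gave another form of quantum correlated sampling. To our knowledge, the classification, the reduction of arbitrary pairs to flat pairs by separate local maps, and the replacement theorem (Theorem 4.1) are new.

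### Organization

Section 2 contains definitions and standard facts. Section 3 gives the two protocols. Section 4 proves the replacement theorem, and Section 5 derives the classification. Section 6 gives examples in each class. Section 7 lists open questions.

## 2 Preliminaries

### Information theory

States are finite-dimensional, and $\log$ has base 2. For matrices, $\|\cdot\|_p$ is the Schatten norm. A *pair* $x=(\rho,\sigma)$ consists of two states on the same space. A channel acts on a pair by acting on both states, and
$$\|x-x'\|=\|\rho-\rho'\|_1+\|\sigma-\sigma'\|_1 .$$

Equivalence and $\delta$-nearness are as in the introduction. The following operations preserve equivalence:

- conjugating both states by one unitary, or padding both with zeros;
- tensoring a common direct summand of both states with a fixed state;
- merging classical outcomes that have the same likelihood ratio.

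In particular, the equivalence class of $\mathrm{NS}(x)$ does not depend on the choice of eigenbases.

**Definition 2.1.** A *divergence* is a real-valued function $\mathsf D$ on pairs of all dimensions with two properties.

1. $\mathsf D(\Lambda(x))\le\mathsf D(x)$ for every channel $\Lambda$.
2. For every $\varepsilon>0$ there is $\delta>0$ such that, in every dimension, $\|x-x'\|\le\delta$ implies $|\mathsf D(x)-\mathsf D(x')|\le\varepsilon$.

A divergence takes equal values on equivalent pairs.

**Definition 2.2.** A divergence is *moment-determined* if for all $K$ and $\varepsilon>0$ there are $r$ and $\xi>0$ with the following property. Whenever two $K$-flat pairs, of any dimensions, have moments within $\xi$ of each other for all words of length at most $r$, their divergences differ by at most $\varepsilon$.

### Communication complexity

Inputs are exact descriptions, local computation is free, and local operations depend measurably on the inputs. Protocols may use public coins and any number of rounds. Quantum protocols may also use any shared entangled state. The cost is the worst-case total number of bits or qubits sent.

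A protocol *$\delta$-separates* $x$ from $x'$ in dimension $d$ if it accepts every $d$-dimensional pair $\delta$-near $x$ with probability at least $2/3$, and every such pair $\delta$-near $x'$ with probability at most $1/3$.

The inputs accepted by a deterministic $c$-bit protocol form a disjoint union of at most $2^{c+1}$ rectangles. We use the following quantum counterpart.

**Fact 2.3** (see [Raz03, LS09]). *With the public coins fixed, a $q$-qubit protocol accepts inputs $(s,t)$ with probability $\langle\phi(s),\psi(t)\rangle$, for Hilbert space vectors of norm at most $2^q$.*

*Proof.* Expand each transmitted qubit in the computational basis. The final state is $\sum_{\tau\in\{0,1\}^q}(A_\tau\otimes B_\tau)|\Omega\rangle$, where $\Omega$ is the shared state and $A_\tau,B_\tau$ are contractions depending on $s,t$ respectively. Let $E$ be Bob's accepting effect. Take $\phi=\bigoplus_{\tau,\tau'}A_{\tau'}^*A_\tau\Omega$ and $\psi=\bigoplus_{\tau,\tau'}B_\tau^*EB_{\tau'}\Omega$. ∎

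**Fact 2.4** (Random hyperplanes [Cha02]). *The inner product of two unit vectors, one held by each party, can be estimated to within $\xi$ with failure probability $\gamma$, using public coins and simultaneous messages of $O(\xi^{-2}\log(2/\gamma))$ bits.*

For complex vectors, one applies this to the real and imaginary parts of the inner product.

### Harmonic analysis

**Fact 2.5** (Spherical harmonics; see [Fol75]). *Let $N\ge3$. The irreducible representations of $U(N)$ with a nonzero vector fixed by $1\oplus U(N-1)$ are those of highest weight $(a,0,\dots,0,-b)$, with $a,b\ge0$. The fixed vectors form a line, and the dimension of the representation is*
$$D_{ab}=\frac{N+a+b-1}{N-1}\binom{N+a-2}{a}\binom{N+b-2}{b}.$$

Let $\mathcal H_{ab}\subset L^2(U(N))$ be the span of the matrix coefficients of this representation. Put $\mathcal H_\ell=\bigoplus_{a+b=\ell}\mathcal H_{ab}$. For $\ell=a+b\ge1$,
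$$D_{ab}\ \ge\ D_\ell:=\binom{N+\ell-2}{\ell}\ \ge\ \Big(\frac N{2\ell}\Big)^{\ell},\tag{1}$$
and $D_\ell$ increases with $\ell$.

**Fact 2.6** ([Goo63, Jan97]). *Let $X$ be an $N\times N$ matrix of independent standard complex Gaussians, with polar decomposition $X=US$.*

1. *$U$ is Haar distributed and independent of $S$. The law of $S$ is invariant under unitary conjugation.*
2. *$\det X^*X$ is distributed as a product of independent Gamma variables of shapes $1,\dots,N$. Hence $\mathbb E\ln\det X^*X\ge\sum_{j=1}^N(\ln j-1)\ge N\ln N-2N$.*
3. *If $g$ is a polynomial of degree at most $\ell$ in the entries of $X$ and $\bar X$, then $\|g\|_p\le p^{\ell/2}\|g\|_2$ for all $p\ge2$.*

## 3 Two protocols

### 3.1 Constant communication

**Theorem 3.1.** *For every divergence $\mathsf D$ and every $\varepsilon>0$, the value $\mathsf D(\mathrm{NS}(\rho,\sigma))$ can be estimated to within $\varepsilon$ from public-coin simultaneous messages whose length does not depend on $d$.*

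*Proof.* For a classical pair $(R,R')$, let $\lambda$ be the law of $y=R/(R+R')$ under $(R+R')/2$. It belongs to the set $\mathcal M$ of probability measures on $[0,1]$ with mean $1/2$. This set is compact in the transportation distance $W_1$.

The pair $(R,R')$ is equivalent to $(2y\lambda,\,2(1-y)\lambda)$. Let $\lambda'$ come from a second classical pair, and let $\gamma$ be an optimal coupling of $\lambda$ and $\lambda'$. The two pairs are then equivalent to
$$(2y\gamma,\ 2(1-y)\gamma)\quad\text{and}\quad(2y'\gamma,\ 2(1-y')\gamma),$$
which are at distance $4W_1(\lambda,\lambda')$. So there is $\delta>0$ such that their divergences differ by at most $\varepsilon$ whenever $W_1(\lambda,\lambda')<\delta$.

For $\tau\in\mathbb R$, define a continuous function on $\mathcal M$ by
$$\varphi_\tau(\lambda)=\int 2\,y^{1/2+i\tau}(1-y)^{1/2-i\tau}\,d\lambda(y),$$
where the integrand is zero at the endpoints. As a function of $\tau$, this is the Fourier transform of $2\sqrt{y(1-y)}\,\lambda$ in the variable $\ln\frac y{1-y}$. It therefore determines $\lambda$ on $(0,1)$. The total mass and the mean determine the masses at $0$ and $1$.

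Thus the functions $\varphi_\tau$ separate the points of $\mathcal M$. By compactness, there are a finite set $T\subset\mathbb R$ and $\xi>0$ such that
$$\max_{\tau\in T}|\varphi_\tau(\lambda)-\varphi_\tau(\lambda')|\le2\xi\quad\Longrightarrow\quad W_1(\lambda,\lambda')<\delta .$$

For the pair $\mathrm{NS}(\rho,\sigma)$ we have
$$\varphi_\tau(\lambda)=\sum_{i,j}|\langle a_i|b_j\rangle|^2a_i^{1/2+i\tau}b_j^{1/2-i\tau}=\operatorname{Tr}\rho^{1/2+i\tau}\sigma^{1/2-i\tau}.$$
This is the Hilbert–Schmidt inner product of the unit vectors $\rho^{1/2+i\tau}$ and $\sigma^{1/2+i\tau}$. The parties use Fact 2.4 to estimate it to within $\xi$ for all $\tau\in T$. The output is the divergence of any classical pair consistent with these estimates. ∎

### 3.2 Logarithmic quantum communication

Definition 2.2 concerns only flat pairs, but the next protocol works on all pairs.

**Theorem 3.2.** *If $\mathsf D$ is moment-determined, then $\mathsf{QC}_\varepsilon=O(\log d)$ for every fixed $\varepsilon>0$. The protocol uses $O(1)$ rounds and no prior entanglement.*

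*Proof.* Let $M$ be a positive integer. For $h\in\mathbb Z$, let $P_h(\rho)$ be the spectral projector of $\rho$ for the window $(2^{-h-M},2^{-h}]$. Every positive number lies in exactly $M$ windows. Given $x=(\rho,\sigma)$, define $\hat x=(\hat\rho,\hat\sigma)$ by
$$\hat\rho=\frac1M\bigoplus_h\rho P_h(\rho),\qquad\hat\sigma=\frac1M\bigoplus_h\sigma P_h(\sigma).$$
Discarding the label $h$ maps $\hat x$ to $x$. This can be approximately reversed.

**Claim 3.3.** *There is a channel $\Lambda$ with $\|\Lambda(x)-\hat x\|\le12/\sqrt M$.*

*Proof.* Work on the support of $\omega=\rho+\sigma=\sum_y\omega_y|\omega_y\rangle\langle\omega_y|$. Let $\Lambda$ apply the isometry
$$\Gamma_\omega=M^{-1/2}\sum_h|h\rangle\otimes P_h(\omega)$$
and then dephase $h$. Define $\Gamma_\rho$ in the same way, so that dephasing $\Gamma_\rho\rho\Gamma_\rho^*$ gives $\hat\rho$.

At most $2+2|\log(s/t)|$ windows contain exactly one of two positive numbers $s,t$. Also $|\log t|\le t+1/t$. Summing over the $i$ with $a_i>0$, we get
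$$\|(\Gamma_\omega-\Gamma_\rho)\sqrt\rho\|_2^2\le\frac2M\sum_{i,y}a_i|\langle a_i|\omega_y\rangle|^2\Big(1+\frac{a_i}{\omega_y}+\frac{\omega_y}{a_i}\Big)\le\frac2M\big(1+\operatorname{Tr}\rho\,\omega^{-1}\rho+\operatorname{Tr}\omega\big)\le\frac8M .$$
The last step uses $\rho^{1/2}\omega^{-1}\rho^{1/2}\le I$. Both $\Gamma_\omega\sqrt\rho$ and $\Gamma_\rho\sqrt\rho$ have 2-norm one, so $\|\Lambda(\rho)-\hat\rho\|_1\le2\sqrt{8/M}\le6/\sqrt M$. The same argument applies to $\sigma$. ∎

Data processing gives $\mathsf D(\Lambda(x))\le\mathsf D(x)\le\mathsf D(\hat x)$. We may therefore fix $M$, depending only on $\mathsf D$ and $\varepsilon$, so that $|\mathsf D(\hat x)-\mathsf D(x)|\le\varepsilon/2$ for every $x$.

Put $A_h=2^h\rho P_h(\rho)$ and $B_h=2^h\sigma P_h(\sigma)$. Their nonzero eigenvalues lie in $(2^{-M},1]$. Let $H$ be the largest $h$ for which one of them is nonzero. Tensoring block $h$ with a maximally mixed state of dimension $2^{H-h}$ turns $\hat x$ into the equivalent pair
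$$\frac1{M2^H}\Big(\bigoplus_hA_h\otimes I_{2^{H-h}},\ \bigoplus_hB_h\otimes I_{2^{H-h}}\Big).$$

Each of these states has rank at most $M2^{H+M}$. Set $K=2^{M+1}$. Restrict to the sum of the two supports and pad to dimension $KM2^H$. The result is a $K$-flat pair $\tilde x$ equivalent to $\hat x$.

Let $w$ be a word of length $n\ge1$ that begins with Alice's letter, and let $w'$ be the rest of the word. The corresponding moment of $\tilde x$ is
$$\frac{K^{n-1}}M\sum_h\operatorname{Tr}\big[\rho P_h(\rho)\,w'(A_h,B_h)\big]=K^{n-1}\,\mathbb E_{i,h}\,\langle a_i|w'(A_h,B_h)|a_i\rangle .\tag{2}$$
Here $i$ has probability $a_i$, and $h$ is uniform among the $M$ windows containing $a_i$. The following procedure estimates this expectation.

> **Input:** Alice knows $\rho$ and Bob knows $\sigma$. Both know $w'$, $M$ and an accuracy $\eta>0$.
>
> 1. Alice draws $(i,h)$. If $a_i<\eta/d$, she tells Bob to record $0$. Otherwise she sends $h$, which has $O(M+\log(d/\eta))$ possible values.
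> 2. Alice prepares $|a_i\rangle$, a control qubit $|+\rangle$, and one ancilla qubit $|0\rangle$ for each letter of $w'$.
> 3. The parties go through the letters $C\in\{A_h,B_h\}$ of $w'$ from right to left. The party who knows $C$ receives the registers. Controlled on the control qubit, this party applies the unitary $\begin{pmatrix}C&\sqrt{I-C^2}\\ \sqrt{I-C^2}&-C\end{pmatrix}$ to that letter's ancilla and the system.
> 4. Bob measures the control qubit in the Pauli $X$ or $Y$ basis and records the sign.

The two measurements give the real and imaginary parts of the expectation in (2), each with bias at most $\eta$. For words beginning with Bob's letter, the parties exchange roles in steps 1 and 2.

Take $r,\xi$ from Definition 2.2 for $K$ and $\varepsilon/2$. With $\eta$ small enough, a number of repetitions independent of $d$ estimates all moments of $\tilde x$ of length at most $r$ to within $\xi/2$, with probability at least $2/3$. Bob outputs the divergence of any $K$-flat pair consistent with the estimates. This is within $\varepsilon/2$ of $\mathsf D(\tilde x)$, and hence within $\varepsilon$ of $\mathsf D(x)$. There are $O(1)$ messages, each of $O(\log d)$ qubits. ∎

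## 4 A replacement theorem

Fix states $\rho,\sigma$ on $\mathbb C^m$. Call a function $G:U(m)\to\mathbb R$ *invariant* if $G(u)$ depends only on the pair $(\rho,u\sigma u^*)$ up to simultaneous unitary conjugation. For a finitely supported probability measure $\mu$ on $U(m)$, let
$$x_\mu=\bigoplus_u\mu(u)\,(\rho,u\sigma u^*).$$
Two such measures are *$k$-matched* if they give the same expectation to every invariant polynomial of degree less than $k$ in the entries of $u$ and less than $k$ in those of $\bar u$.

**Theorem 4.1.** *Let $k\ge2$ and $\delta\in(0,1]$, and let $\mu,\mu'$ be $k$-matched. A protocol that $\delta$-separates $x_\mu$ from $x_{\mu'}$ in dimension $d$ uses $\Omega(d^{1-1/k})$ bits if it is classical, and at least $\frac{k-1}2\log d-O(1)$ qubits if it is quantum. The implied constants depend on $\rho,\sigma,\mu,\mu',k,\delta$.*

The proof uses three claims. The first is needed only for classical protocols.

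**Claim 4.2** (cf. [EKLM24]). *If $\ell\le N$, $p\ge2$ and $g\in\mathcal H_\ell$, then $\|g\|_p\le(15p)^{\ell/2}\|g\|_2$.*

*Proof.* First let $g\in\mathcal H_{ab}$ with $a+b=\ell$. Put $\pi(X)=X^{\otimes a}\otimes\bar X^{\otimes b}$ and $v=e_1^{\otimes a}\otimes e_N^{\otimes b}$. Under $U(N)$, the vector $v$ generates an irreducible subspace $E$ of highest weight $(a,0,\dots,0,-b)$. So $g(U)=\operatorname{Tr}Y\pi(U)$ for an operator $Y$ supported on $E$.

Let $X=US$ be as in Fact 2.6. The compression of $\mathbb E\,\pi(S)$ to $E$ commutes with $U(N)$, so it is a scalar $\kappa$. By conjugation invariance, $\mathbb E\ln S$ is also a scalar matrix, and by Fact 2.6 the scalar is at least $\frac12(\ln N-2)$. Jensen's inequality gives
$$\kappa=\mathbb E\langle v|\pi(S)|v\rangle\ge\exp\mathbb E\langle v|\ln\pi(S)|v\rangle\ge(N/e^2)^{\ell/2}.$$

The polynomial $\tilde g(X)=\kappa^{-1}\operatorname{Tr}Y\pi(X)$ satisfies $\mathbb E[\tilde g(X)\mid U]=g(U)$. Both $\|g\|_2^2$ and $\|\tilde g\|_2^2$ are Hermitian forms in $Y$, invariant under the irreducible left and right action of $U(N)\times U(N)$. Their ratio is therefore independent of $Y$.

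For $Y=|v\rangle\langle v|$ we have $\|g\|_2^2=1/D_{ab}$ and $\tilde g=\kappa^{-1}X_{11}^a\bar X_{NN}^b$. Since $E$ lies in the tensor product of two symmetric subspaces, $D_{ab}\le\binom{N+a-1}a\binom{N+b-1}b$. Hence
$$\frac{\|\tilde g\|_2^2}{\|g\|_2^2}=\frac{a!\,b!\,D_{ab}}{\kappa^2}\le\frac{(2N)^\ell}{(N/e^2)^\ell}\le15^\ell .$$

For general $g\in\mathcal H_\ell$, lift each component in this way. The components have different values of $a-b$, so they are orthogonal, and so are their lifts. Conditional expectation contracts $L^p$, and thus
$$\|g\|_p\le\|\tilde g\|_p\le p^{\ell/2}\|\tilde g\|_2\le(15p)^{\ell/2}\|g\|_2 .\qquad∎$$

For $z$ on the unit circle, define a distribution $\mathcal D_z$ on inputs as follows. Draw independent Haar unitaries $U,O\in U(N)$ and $W\in U(N-1)$. Alice receives $U$, and Bob receives $V=UO(z\oplus W)O^*$. Thus $z$ is an eigenvalue of $U^*V$, with an eigenvector that neither party knows.

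**Claim 4.3.** *Let $f(z)$ be the acceptance probability of a protocol on $\mathcal D_z$. Then $f$ is uniformly within $\Delta$ of a trigonometric polynomial of degree less than $k$, where*
$$\Delta=O_k\big(4^qN^{-k}\big)\ \text{ for $q$ qubits},\qquad\Delta=O_k\Big(\Big(\frac{c+\log N}N\Big)^k\Big)\ \text{ for $c$ classical bits}.$$

*Proof.* The conclusion is preserved by averaging, so fix the public coins. Consider the operator that sends a function $\psi$ to $U\mapsto\mathbb E[\psi(V)\mid U]$. It is convolution with a conjugation-invariant measure. On the matrix coefficients of an irreducible representation $\pi$, it acts by the scalar $\mathbb E_W\operatorname{Tr}\pi(z\oplus W)/\dim\pi$.

Averaging over $W$ projects onto the vectors fixed by $U(N-1)$. On these vectors $z\oplus I$ acts as $zI$ does. By Fact 2.5, the scalar is $z^{a-b}/D_{ab}$ on $\mathcal H_{ab}$, and it is zero on all other representations. So for square-integrable $\phi,\psi$, scalar or vector valued, and for every $z$,
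$$\mathbb E_{\mathcal D_z}\langle\phi(U),\psi(V)\rangle=\sum_{a,b\ge0}\frac{z^{a-b}}{D_{ab}}\langle\phi_{ab},\psi_{ab}\rangle,$$
where subscripts denote orthogonal projections. The terms with $a+b<k$ form a trigonometric polynomial of degree less than $k$. The remaining terms contribute at most
$$\sum_{\ell\ge k}\frac{\|\phi_\ell\|_2\|\psi_\ell\|_2}{D_\ell}.\tag{3}$$
For a quantum protocol, Fact 2.3 and Cauchy–Schwarz bound (3) by $4^q/D_k$. This proves the first estimate.

For a classical protocol, put $L=\lceil c+1+k\log N\rceil$. We may assume $L\le N/480$, since otherwise the estimate is trivial. Apply (3) to $\phi=1_A$ and $\psi=1_B$ for each accepting rectangle $A\times B$. Let $\alpha,\beta$ be the Haar measures of $A,B$.

A rectangle with $\alpha\beta<4^{-L}$ contributes at most $\sqrt{\alpha\beta}\le2^{-L}$. For any other rectangle, the terms with $\ell>L$ contribute at most $1/D_L\le2^{-L}$. Over all rectangles, these contributions total at most $2^{c+1-L}\le N^{-k}$.

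It remains to treat $\alpha,\beta\ge4^{-L}$ and $k\le\ell\le L$. Take $p=2L/\ell$. Hölder's inequality gives $\|\phi_\ell\|_2^2=\langle\phi,\phi_\ell\rangle\le\alpha^{1-1/p}\|\phi_\ell\|_p$. By Claim 4.2,
$$\|\phi_\ell\|_2\le\alpha^{1-1/p}(15p)^{\ell/2}\le\alpha\,(120L/\ell)^{\ell/2},$$
and similarly for $\psi$. By (1), term $\ell$ of (3) is at most $\alpha\beta(240L/N)^\ell$. The rectangles are disjoint, so $\sum\alpha\beta\le1$. We obtain $\Delta\le N^{-k}+2(240L/N)^k$. ∎

For an orthogonal projector $\Pi$ on $\mathbb C^m$, write $z^\Pi=I-\Pi+z\Pi$. A *circle* in $U(m)$ is a map $z\mapsto z^\Pi u$. A finitely supported real signed measure on the unit circle is *$k$-null* if it annihilates every trigonometric polynomial of degree less than $k$.

**Claim 4.4.** *If $\mu,\mu'$ are $k$-matched, there are finitely many circles $z\mapsto z^{\Pi_h}u_h$ and $k$-null measures $\nu_h$ such that every invariant function $G$ satisfies*
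$$\int G\,d(\mu'-\mu)=\sum_{h=1}^H\int G(z^{\Pi_h}u_h)\,d\nu_h(z).\tag{4}$$

*Proof.* Consider the vector space of finitely supported signed measures on the unitary conjugacy classes of the pairs $(\rho,u\sigma u^*)$. Its linear functionals are exactly the invariant functions. We must show that the image of $\mu'-\mu$ lies in the span of the images of $k$-null measures along circles. By linear duality, it suffices to show that an invariant $G$ annihilating this span is a polynomial of the degrees allowed in the definition of matching.

Along any circle, such a $G$ agrees with a trigonometric polynomial of degree less than $k$ on every finite set. Since $2k-1$ points determine the polynomial, it agrees with one everywhere.

We first show that $G$ is continuous. Every unitary is a product, in a fixed order, of diagonal unitaries and unitaries acting on two coordinates. Writing the latter in Euler angles gives fixed projectors $\Pi'_1,\dots,\Pi'_s$ for which
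$$\Phi(z_1,\dots,z_s)=z_1^{\Pi'_1}\cdots z_s^{\Pi'_s}$$
maps the torus onto $U(m)$. Varying one $z_i$ traces a circle, because $vz^\Pi v'=z^{v\Pi v^*}vv'$. Thus $G\circ\Phi$ has degree less than $k$ in each variable, and by interpolation it is a trigonometric polynomial. A continuous surjection between compact Hausdorff spaces is a quotient map, so $G$ is continuous.

Let $\mathcal V$ be the space of continuous complex functions on $U(m)$ that are unchanged by scalar phases and have degree less than $k$ along every circle. It contains $G$, it is closed, and it is preserved by left and right translations. By the Peter–Weyl theorem, if a representation of highest weight $w$ occurs in $G$, then all its matrix coefficients lie in $\mathcal V$.

Invariance under phases gives $\sum_iw_i=0$. Let $\Pi$ project onto the coordinates with $w_i>0$, and let $r$ be the sum of these $w_i$. The matrix coefficient of the highest weight vector takes the value $z^r$ at $z^\Pi$, so $r<k$. The representation occurs in $u^{\otimes r}\otimes\bar u^{\otimes r}$. Hence $G$ is a polynomial of the required degrees. ∎

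*Proof of Theorem 4.1.* Take the circles of Claim 4.4; we may assume $H\ge1$. For large $d$, set
$$n=\Big\lfloor\frac d{2m}\Big\rfloor,\qquad N=\Big\lfloor\frac{\delta n}{5H}\Big\rfloor .$$
Both are $\Theta(d)$. A list of unitaries $v_1,\dots,v_{n'}\in U(m)$ with $n'\le2n$ defines a random input: form the pair $\frac1{n'}\bigoplus_t(\rho,v_t\sigma v_t^*)$, pad it to dimension $d$, and conjugate it by a Haar unitary.

Our lists have $n$ *main* entries and $H(N-1)$ *background* entries. For each $h$, draw an independent Haar unitary $W_h\in U(N-1)$. For each of its eigenvalues $\zeta$, include the background entry $\zeta^{\Pi_h}u_h$. In hybrid $i$, the first $i$ main entries are drawn from $\mu'$ and the others from $\mu$, all independently. Let $p_i$ be the acceptance probability in hybrid $i$.

In hybrid $0$, consider reweighting the blocks. Give the background weight zero, and divide the weight $\mu(u)$ equally among the main entries equal to $u$. By the law of large numbers, with probability $1-o(1)$ this yields a pair equivalent to $x_\mu$, at distance at most $4\delta/5+o(1)$ from the input. The same holds for hybrid $n$ and $x_{\mu'}$. Therefore
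$$p_0-p_n\ge\tfrac13-o(1).\tag{5}$$

Let $G_i(u)$ be the acceptance probability in hybrid $i$ when the $i$th main entry is fixed to $u$. The Haar conjugation makes $G_i$ invariant, and
$$p_i-p_{i-1}=\int G_i\,d(\mu'-\mu).$$

Fix $i$ and $h$. We show that $z\mapsto G_i(z^{\Pi_h}u_h)$ is the acceptance probability on $\mathcal D_z$ of a protocol of the same cost. For $U\in U(N)$, put
$$\hat U=(I-\Pi_h)\otimes I_N+\Pi_h\otimes U .$$
Given $(U,V)$, Alice forms $\hat U(\rho\otimes I_N)\hat U^*$ and Bob forms $\hat V(u_h\sigma u_h^*\otimes I_N)\hat V^*$. Conjugating both by $\hat U^*$ and diagonalizing $U^*V$ shows that these two matrices are jointly unitarily equivalent to
$$\bigoplus_{\zeta\in\operatorname{spec}(U^*V)}\big(\rho,\ (\zeta^{\Pi_h}u_h)\,\sigma\,(\zeta^{\Pi_h}u_h)^*\big).$$

Under $\mathcal D_z$, the spectrum of $U^*V$ consists of $z$ and the spectrum of a Haar element of $U(N-1)$. So these blocks supply the $i$th main entry and the $h$th background group. The parties use public coins to append all other blocks. They normalize, pad, conjugate by a public Haar unitary, and run the given protocol. Its input has exactly the distribution defining $G_i(z^{\Pi_h}u_h)$.

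Each $\nu_h$ is $k$-null, so (4) and Claim 4.3 give $|p_i-p_{i-1}|\le\Delta\sum_h\|\nu_h\|_1$. Together with (5), this forces $n\Delta=\Omega(1)$. For a quantum protocol we get $4^q=\Omega(d^{k-1})$. For a classical protocol we get $(c+\log d)^k=\Omega(d^{k-1})$. ∎

## 5 The classification

*Proof of Theorem 1.2.* Up to unitary conjugation, $x=(\rho,u\sigma u^*)$, where $\rho=\operatorname{diag}(a_i)$, $\sigma=\operatorname{diag}(b_j)$ and $u_{ij}=\langle a_i|b_j\rangle$. The matrix $(|u_{ij}|^2)$ is doubly stochastic. By Birkhoff's theorem, it is the mean of a probability measure $\mu'$ on permutation matrices. Let $\mu$ be the point mass at $u$.

An invariant function is unchanged when its argument is multiplied on either side by a diagonal unitary. Averaging over these shows that an invariant polynomial of degree at most one in each of $u$ and $\bar u$ is an affine function of the numbers $|u_{ij}|^2$. Hence $\mu$ and $\mu'$ are 2-matched.

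The pair $x_{\mu'}$ is classical. It gives the outcome $(\pi,i)$ the probabilities $\mu'(\pi)a_i$ and $\mu'(\pi)b_{\pi(i)}$. Merging the outcomes with the same $(i,\pi(i))$ shows that it is equivalent to $\mathrm{NS}(x)$. Now apply Theorem 4.1 with $k=2$. ∎

**Theorem 5.1.** *If a divergence $\mathsf D$ is not moment-determined, there is $\varepsilon>0$ such that, for every fixed $k\ge2$,*
$$\mathsf{QC}_\varepsilon\ge\tfrac{k-1}2\log d-O(1)\qquad\text{and}\qquad\mathsf{CC}_\varepsilon=\Omega(d^{1-1/k}).$$

*Proof.* By assumption, there are $K$, $\varepsilon_0>0$ and two sequences of $K$-flat pairs $x_n,x'_n$ such that $|\mathsf D(x_n)-\mathsf D(x'_n)|\ge\varepsilon_0$, while the differences of their moments tend to zero. Pass to a subsequence on which all moments converge. Choose $\delta\in(0,1]$ so that a change of $5\delta$ in a pair changes $\mathsf D$ by at most $\varepsilon_0/10$. Fix $k$. We shall turn the approximate agreement of moments into exact agreement.

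*Discretizing the spectra.* Multiply each pair by its dimension, so that all spectra lie in $[0,K]$. The eigenvalue distributions converge weakly, with the same limits for the two sequences. Cover $[0,K]$ by finitely many consecutive disjoint intervals of length at most $\delta$. Choose their endpoints to avoid the atoms of the limits, with all right endpoints $\alpha_i$ positive.

Call a pair of projective measurements $(P_i),(Q_j)$ on a common space, indexed by these intervals, a *configuration*. For a configuration $y$, let $v(y)$ list the real and imaginary parts of the normalized traces of all words of length at most $2k$ in its projectors. We include the empty word.

The spectral projectors of the rescaled pairs define configurations $y_n,y'_n$. The indicator of each interval can be approximated arbitrarily well, in $L^2$ of the limiting distributions, by polynomials bounded by $2$ on $[0,K]$. Since the endpoints are not atoms, for large $n$ the same polynomials approximate the projectors in normalized Hilbert–Schmidt norm. The moments have common limits, so $v(y_n)-v(y'_n)\to0$.

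*Making the traces equal.* Configurations with entries in $\mathbb Q(i)$ are dense in each dimension, because the Cayley transform shows that such unitaries are dense. Perturb $y_n,y'_n$ by at most $1/n$ in operator norm to make them rational.

Among all rational configurations, choose $z_1,\dots,z_s$ whose vectors $v(z_t)$ form a basis for the span of the vectors of all of them. Then
$$v(y_n)-v(y'_n)=\sum_t\gamma_{n,t}\,v(z_t),$$
where the coefficients are rational and tend to zero. Splitting them into positive and negative parts gives
$$v(y_n)+\sum_t\gamma_{n,t}^-\,v(z_t)=v(y'_n)+\sum_t\gamma_{n,t}^+\,v(z_t).\tag{6}$$

Take an integer $D$ for which the multiplicities below are integers. Let $y$ be the direct sum of $D/\dim y_n$ copies of $y_n$ and $D\gamma^-_{n,t}/\dim z_t$ copies of each $z_t$. Form $y'$ from the right side of (6) in the same way. Then $y$ and $y'$ have the same dimension and the same traces for all words of length at most $2k$. In particular, corresponding projectors have equal ranks. After a unitary conjugation we may write
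$$y=\big((P_i),(Q_j)\big),\qquad y'=\big((P_i),(u_0Q_ju_0^*)\big).$$

Let $\rho$ and $\sigma$ be the states proportional to $\sum_i\alpha_iP_i$ and $\sum_j\alpha_jQ_j$. Put $x=(\rho,\sigma)$ and $x'=(\rho,u_0\sigma u_0^*)$. Rounding eigenvalues to the $\alpha_i$ moves each original state by at most $\delta$ in trace norm. The perturbation and the added blocks contribute $o(1)$, and normalization at most doubles the error. So for large $n$, the pairs $x,x'$ are $5\delta$-near $x_n,x'_n$ respectively. Fix such an $n$.

*Matching.* We check that the point masses at $I$ and $u_0$ are $k$-matched. An invariant polynomial of the allowed degrees is unchanged by phases. It is therefore a sum of terms
$$\operatorname{Tr}\big[Y\,u^{\otimes r}Z\,(u^*)^{\otimes r}\big],\qquad r<k .$$

Average over left multiplication of $u$ by unitaries commuting with all $P_i$, and over right multiplication by unitaries commuting with all $Q_j$. This does not change the polynomial. By Schur–Weyl duality on the range of each $P_i$, the operator $Y$ becomes a linear combination of operators $\tau\,(P_{i_1}\otimes\dots\otimes P_{i_r})$, where $\tau$ permutes the tensor factors. The same holds for $Z$ with the $Q_j$. Each resulting term is a product of traces of words of length at most $2r$ in the $P_i$ and $uQ_ju^*$. These traces agree at $u=I$ and $u=u_0$.

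Finally, a pair $\delta$-near $x$ has divergence within $\varepsilon_0/5$ of $\mathsf D(x_n)$, and likewise for $x'$ and $x'_n$. So an estimate with error $\varepsilon=\varepsilon_0/4$ lets Bob $\delta$-separate $x$ from $x'$. This $\varepsilon$ does not depend on $k$, and Theorem 4.1 gives both bounds. ∎

*Proof of Theorem 1.1.* Theorem 3.1 gives the bound in (I). Theorem 5.1, with $k$ arbitrarily large, gives the bounds in (III). These bounds are incompatible, so the three classes are disjoint. They are clearly exhaustive.

In class II, Theorem 3.2 gives the upper bound. For the lower bounds, choose $x$ with $g=|\mathsf D(x)-\mathsf D(\mathrm{NS}(x))|>0$. Choose $\delta\in(0,1]$ so that a change of $\delta$ alters $\mathsf D$ by at most $g/10$. For $\varepsilon\le g/3$, an estimate of $\mathsf D$ then $\delta$-separates $x$ from $\mathrm{NS}(x)$, and Theorem 1.2 applies. The next section shows that each class is nonempty. ∎

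## 6 Examples

### 6.1 The usual divergences

For $0<\alpha<1$ and $z\ge\max\{\alpha,1-\alpha\}$, let
$$Q_{\alpha,z}(\rho,\sigma)=\big\|\rho^{\alpha/2z}\sigma^{(1-\alpha)/2z}\big\|_{2z}^{2z}.$$
The function $1-Q_{\alpha,z}$ obeys data processing in this range (see [Zha20]). It is uniformly continuous by Hölder's inequality and the bound $\|\rho^s-\rho'^s\|_{1/s}\le\|\rho-\rho'\|_1^s$, valid for $0<s\le1$ [And88]. The fidelity is $\mathrm F=Q_{1/2,1/2}$.

The quantum Jensen–Shannon divergence is the mutual information between a uniform bit and a system prepared in $\rho$ or $\sigma$ according to that bit. It obeys data processing, and it is uniformly continuous by [AF04].

**Corollary 6.1.** *In the above range, $1-Q_{\alpha,z}$ is in class I if $z=1$ and in class II otherwise. The trace distance, $1-\mathrm F$ and the quantum Jensen–Shannon divergence are in class II.*

*Proof.* For $z=1$ we have $\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}=\sum_{ij}R_{ij}^\alpha(R'_{ij})^{1-\alpha}$.

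On $K$-flat pairs, each listed quantity is the normalized trace of an expression built from $d\rho$ and $d\sigma$ by sums, products and continuous functions of Hermitian matrices of bounded norm. By the Weierstrass theorem, it is a uniform limit of linear combinations of moments. So it is moment-determined.

Now take two pure states with squared overlap $t\in(0,1)$. Their Nussbaum–Szkoła distributions are $(t,1-t,0)$ and $(t,0,1-t)$. The values differ as follows.

| Quantity | Pure states | Nussbaum–Szkoła pair |
|---|---|---|
| $Q_{\alpha,z}$ with $z\neq1$ | $t^z$ | $t$ |
| Trace distance | $\sqrt{1-t}$ | $1-t$ |
| Jensen–Shannon, at $t=1/2$ | $0.60\ldots$ | $0.5$ |

Hence none of these is in class I. ∎

Theorem 1.2 also applies to coarse approximation, where it gives a sharp threshold.

**Corollary 6.2.** *Fix $0<f_0<f_1<1$, and consider deciding whether $\mathrm F\ge f_1$ or $\mathrm F\le f_0$. If $f_0<f_1^2$, then $O(1)$ bits suffice. If $f_0>f_1^2$, the classical cost is $\Omega(\sqrt d)$ and the quantum cost is $\Theta(\log d)$.*

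*Proof.* Hölder's inequality gives $\mathrm F^2\le\operatorname{Tr}\sqrt\rho\sqrt\sigma\le\mathrm F$, so Fact 2.4 settles the first case. In the second case, take pure states of fidelity $f>f_1$ with $f^2<f_0$. Their Nussbaum–Szkoła pair has fidelity $f^2$. Apply Theorem 1.2 with small $\delta$, and Theorem 3.2. ∎

### 6.2 A divergence in class III

We use the familiar fact that property (T) supplies infinitely many uniformly separated tuples of matrices (see [Voi90]).

**Theorem 6.3.** *There is a divergence that is not moment-determined.*

*Proof.* Let $g_2,\dots,g_r$ generate $SL_3(\mathbb Z)$. Through its finite quotients, this group has infinitely many inequivalent finite-dimensional irreducible unitary representations. It also has property (T) [BHV08]. So there is $\kappa>0$ such that, for any two inequivalent such representations $\pi,\pi'$ and any linear map $E$ between their spaces,
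$$\max_j\|\pi'(g_j)E-E\pi(g_j)\|_2\ge\kappa\|E\|_2 .\tag{7}$$
All constants below are independent of $\pi$ and $\pi'$.

Given $\pi$, define two block matrices, with blocks indexed by $0,\dots,r$.

- $J$ is diagonal. Its blocks are fixed distinct positive scalars whose reciprocals have mean one.
- $Y$ is Hermitian. Its blocks on and above the diagonal are zero, except that $Y_{0j}=I$ for $j\ge1$ and $Y_{1j}=\pi(g_j)$ for $j\ge2$.

Let $d$ be the size of these matrices. For a small constant $\eta>0$, put
$$x_\pi=(\rho,\sigma)=\big(J^{-1}/d,\ (I+\eta Y)/d\big).$$
The eigenvalues of these states lie between fixed positive multiples of $1/d$.

Use primes for the objects built from an inequivalent $\pi'$. For a linear map $E$ from the first space to the second, write $\partial Z=Z'E-EZ$. We have
$$\|E\|_2=O\big(\|\partial J\|_2+\|\partial[Y,J]\|_2\big).\tag{8}$$
Indeed, $\partial J$ controls the off-diagonal blocks of $E$, so we may remove them. For block-diagonal $E$, the blocks of $\partial[Y,J]$ include fixed nonzero multiples of $E_{jj}-E_{00}$ and of $\pi'(g_j)E_{jj}-E_{11}\pi(g_j)$. Now (8) follows from (7).

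Put $Z=\sigma\rho^{-1}=J+\eta YJ$, so that $Z-Z^*=\eta[Y,J]$. If $\eta$ is fixed small enough, (8) gives $\|E\|_2=O(\|\partial Z\|_2+\|\partial(Z^*)\|_2)$.

For small $s>0$, let $X$ solve $X\rho+s\sigma X=\sigma$. A Neumann series shows that $X=Z+O(s)$ in operator norm. Fixing $s$ small enough, we obtain a constant $c_0>0$ with
$$\frac{c_0}d\|E\|_2^2\le\|(\partial X)\sqrt\rho\|_2^2+s\|\partial(X^*)\sqrt\sigma\|_2^2 .\tag{9}$$

Let $\Lambda$ be any channel from the first space to the second, and sum (9) over its Kraus operators $E$. The left side sums to $c_0$. Expanding the right side and using the equation for $X$ gives
$$c_0\le\operatorname{Tr}X^*\sigma-2\operatorname{Re}\operatorname{Tr}X'^*\Lambda(\sigma)+\operatorname{Tr}X'^*\big(X'\Lambda(\rho)+s\Lambda(\sigma)X'\big).$$
The numbers $\chi_\pi=\operatorname{Tr}X^*\sigma=\operatorname{Tr}X^*X\rho+s\operatorname{Tr}X^*\sigma X$ are real and uniformly bounded. Replacing $\Lambda(x_\pi)$ by $x_{\pi'}$ in the last inequality, and using the equation for $X'$, yields
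$$c_0\le\chi_\pi-\chi_{\pi'}+O\big(\|\Lambda(x_\pi)-x_{\pi'}\|\big).$$

Choose a sequence of pairwise inequivalent representations along which all moments converge and all the $\chi_\pi$ are within $c_0/2$ of one another. Let $x_1,x_2,\dots$ be the corresponding pairs. There is then $\varepsilon_0>0$ such that $\|\Lambda(x_m)-x_n\|\ge\varepsilon_0$ for all $m\ne n$ and all channels $\Lambda$. Define
$$\mathsf D(x)=\inf_{m\text{ even}}\ \inf_\Lambda\ \|\Lambda(x_m)-x\| .$$

This function is 1-Lipschitz and obeys data processing. It is zero on $x_{2n}$ and at least $\varepsilon_0$ on $x_{2n+1}$. These pairs are $K$-flat for a single $K$ and have the same limiting moments. Hence $\mathsf D$ is not moment-determined. ∎

## 7 Conclusion and open questions

Among uniformly continuous divergences obeying data processing, we have identified those that can be estimated to every fixed additive error with constant communication, and those for which logarithmic quantum communication suffices. The first are the functions of the Nussbaum–Szkoła distributions. The second are those determined by joint moments on flat pairs. Our constants depend on the divergence and the error, and some come from compactness, so the results give no general rate as $\varepsilon\to0$.

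The following questions remain.

1. Does every divergence in class III require $d^{\Omega(1)}$ qubits for some fixed error?
2. Which divergences can be estimated with a prescribed number of quantum messages of logarithmic length?
3. Is there a similar classification for multiplicative approximation, or for unbounded divergences?
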